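\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Bge}[1]{B^{\ge}_{#1}}
\newcommand{\Blt}[1]{B^{<}_{#1}}

\begin{document}
\title{Convex Hulls of Classification Trees in the Original Variables:\\ Arbitrary Depth and a Coefficient Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal classification trees are commonly modeled with branching variables and observation--leaf--class assignment variables. Hu, Chen, and Allen recently described the convex hull in these variables for trees of depth one on a single feature. We remove the depth restriction and determine how far the feature restriction can be relaxed. For one feature, we give a complete linear description for every tree shape and any number of classes. Its coefficients lie in $\{0,\pm1\}$, and it can be separated in time linear in the number of variables. From depth three on, the hull has exponentially many facets. We also give a complete $\{0,\pm1\}$ description for depth one with two features and two classes. For every other combination of depth, number of features, and number of classes (at least two), we prove a universality theorem: any integer vector can be forced to appear in the coefficients of every linear description, and exponentially large coefficients are unavoidable in the worst case.
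\end{abstract}

\section{Introduction}

A classification tree predicts a label by passing an observation through a sequence of threshold tests. In the optimal classification tree (OCT) problem, all tests and all leaf labels are chosen together to fit a training set. Integer programming models of this problem typically contain branching variables, which select a test at each node, and assignment variables, which record where each observation ends. The strongest linear relaxation available in these variables is the convex hull of the vectors of all trees.

\citet{hu2026} introduce such a model, the mixed set-packing and set-partitioning formulation (MSSF). Their Theorem~1 states that its linear relaxation equals the convex hull when the tree has one branch node and the data have one feature. Deeper trees raise a new difficulty. The observations reaching a node now depend on the decisions of its ancestors, and a threshold may fall outside their range. The branching variables therefore can no longer be read off from the assignments. Indeed, already at depth two, the MSSF relaxation can report zero errors on one-feature data for which every tree misclassifies almost half of the observations (Proposition~\ref{prop:gap}).

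In this paper, we first describe the convex hull for a single feature at every depth (Theorem~\ref{thm:hull}). Besides the partition constraints, the description has one left and one right family of inequalities at each branch node. We call them entry inequalities. They have coefficients in $\{0,\pm1\}$, use no auxiliary variables, and can be separated in linear time. The proof also shows that the hull has the integer decomposition property. For data with several features, the same inequalities describe the projection of the hull onto every componentwise ordered set of observations.

We then ask when a description with small coefficients exists for several features. Let $D$, $F$, and $K\ge2$ be the depth, the number of features, and the number of classes. We show that the hull has a $\{0,\pm1\}$ description for every dataset if and only if
\[
F=1\qquad\text{or}\qquad(D,F,K)=(1,2,2).
\]
Theorem~\ref{thm:two} gives the description in the second case. In all remaining cases, Theorem~\ref{thm:universal} embeds an arbitrary integer inequality in the hull. In particular, outside these two cases no family of set-packing inequalities, or of any other inequalities with bounded integer coefficients, is complete for all datasets.

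\subsection{Literature Review}

\citet{bertsimas2017} formulate OCT as a mixed-integer program, and \citet{aghaei2025} obtain a stronger relaxation from a flow model. \citet{michini2024} study facets of the polytope of realizable routings for trees with multivariate splits. The closest earlier result is the depth-one theorem of \citet{hu2026}. We use their variables, and the proof of Theorem~\ref{thm:two} ends with their product construction for combining the two leaves.

Exact formulations are known in other spaces of variables. \citet{organ2023} give an integral formulation for depth two with binary features. \citet{tu2026} extend it to every depth by using variables for joint decisions along a path. Applied to one numerical feature with $n$ thresholds, their model has on the order of $n^D$ variables before their reductions. More generally, dynamic programs give rise to extended formulations \citep{martin1990}. These results do not identify the inequalities of the hull in the branching and assignment variables, which is the subject of this paper.

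Several one-dimensional results are also related. \citet{biggs2023} give an ideal formulation for ensembles of already trained trees on one feature, where the input is the decision variable. \citet{narula2026} give formulations for splitting ordered data into contiguous segments whose relaxations have integral projections onto the segment-assignment variables. The alternating inequalities of \citet{groflin1981} describe the convex hull of the incidence vectors of intervals. An entry inequality applies their idea to the interval of observations that reaches a node, with correction terms for class labels and for splits below that node. Finally, our universality proof follows the approach of \citet{itai1978} and \citet{deloera2006}, who simulate general linear systems inside structured polytopes by repeated addition.

\subsection{Paper Organization}

Section~\ref{sec:polytope} defines the polytope and recalls the MSSF relaxation. Section~\ref{sec:single} treats one feature, and Section~\ref{sec:multi} treats several features. Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

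\section{The Classification Tree Polytope}
\label{sec:polytope}

\subsection{Notation}

Let $I=\{1,\ldots,n\}$ index observations $x_i\in\mathbb R^F$, and let the classes be $1,\ldots,K$. The set $\Q$ of branching alternatives contains a pair $(j,a)$ for each feature $j$ and each observed value $a$ of that feature, with left set $L_{(j,a)}=\{i:x_{ij}\le a\}$. It also contains the deactivation alternative $0$, with $L_0=\emptyset$.

Fix a rooted binary tree $T$ with branch nodes $T_B$, leaves $T_L$, and root $\rho\in T_B$. Each $v\in T_B$ has a left child $\ell(v)$ and a right child $r(v)$. When we refer to depth $D$, we mean the complete tree with $2^D$ leaves. A \emph{cell} is a pair $(k,t)$ of a class and a leaf. For a node $u$, let $T_B(u)$ and $\Omega_u$ be the branch nodes and the cells of the subtree rooted at $u$, and put $\Omega=\Omega_\rho$.

A \emph{classification tree} selects an alternative $\theta_v\in\Q$ at each branch node and a class at each leaf. Observation $i$ moves from $v$ to $\ell(v)$ if $i\in L_{\theta_v}$, and to $r(v)$ otherwise. The \emph{tree vector} $(b,z)$ is the binary vector with $b_{qv}=1$ exactly when $\theta_v=q$, and with $z_{ikt}=1$ exactly when $i$ ends at leaf $t$ and that leaf has class $k$. We write $z_{ic}$ for $c=(k,t)$, and $z_i(S)=\sum_{c\in S}z_{ic}$ for $S\subseteq\Omega$.

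Let $H$ be the convex hull of the tree vectors, which are the integer-feasible points of MSSF. The true labels affect only the objective and play no role in $H$. Every point of $H$ satisfies the partition constraints
\begin{equation}
\sum_{q\in\Q}b_{qv}=1\quad(v\in T_B),\qquad z_i(\Omega)=1\quad(i\in I),\qquad b\ge0,\quad z\ge0.
\label{eq:partition}
\end{equation}
Forbidding an alternative at a node sets one variable to zero and selects a face of $H$. Our descriptions therefore also cover reduced candidate sets.

\subsection{The Set-Packing Relaxation}
\label{subsec:mssf}

Suppose that $F=1$ and $x_1<\cdots<x_n$. We identify $\Q$ with $\{0,\ldots,n\}$, where $L_q=\{1,\ldots,q\}$, and write
\[
\Bge{iv}=\sum_{q=i}^nb_{qv},\qquad\Blt{iv}=\sum_{q=0}^{i-1}b_{qv}.
\]
The MSSF relaxation consists of \eqref{eq:partition} and, for all $v\in T_B$ and $i\in I$, the inequalities
\begin{equation}
\begin{aligned}
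\Blt{iv}+\sum_{k=1}^Kz_{i_kkt}&\le1&&\text{for leaves $t$ below $\ell(v)$ and }i_1,\ldots,i_K\ge i,\\
\Bge{iv}+\sum_{k=1}^Kz_{i_kkt}&\le1&&\text{for leaves $t$ below $r(v)$ and }i_1,\ldots,i_K\le i.
\end{aligned}
\label{eq:mssf}
\end{equation}
\citet{hu2026} prove that this relaxation equals $H$ when $D=1$. Deeper trees need different inequalities.

\begin{proposition}[Gap of the Set-Packing Relaxation]
\label{prop:gap}
If $D,K,n\ge2$, then \eqref{eq:partition}--\eqref{eq:mssf} has a solution outside $H$. If the true labels alternate between classes $1$ and $2$, this solution has no misclassification, whereas every tree misclassifies at least $(n-2^D)/2$ observations.
\end{proposition}

\section{Convex Hull for a Single Feature}
\label{sec:single}

We keep the setting of Section~\ref{subsec:mssf} until Section~\ref{subsec:chains}, which allows repeated values and further features.

\subsection{Entry Inequalities}

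For a node $u$ and a set $S\subseteq\Omega_u$, define
\[
W_u(S)=\bigl\{w\in T_B(u):\ \Omega_{\ell(w)}\not\subseteq S\ \text{ and }\ \Omega_{r(w)}\cap S\ne\emptyset\bigr\}.
\]
These are the nodes with a cell outside $S$ on their left and a cell of $S$ on their right. With the convention $z_{0c}=z_{n+1,c}=0$, define for $q=0,\ldots,n$
\begin{equation}
\Delta_q(S)=z_{q+1}(S)-z_q(S),\qquad g_{qu}(S)=\Delta_q(S)-\sum_{w\in W_u(S)}b_{qw}.
\label{eq:g}
\end{equation}

In a classification tree, the observations that reach $u$ form an interval. If observation $q$ ends outside $S$ and observation $q+1$ ends in $S$, then either this interval begins at $q+1$ or a node of $W_u(S)$ separates the two observations. Hence $g_{qu}(S)$ can be positive only where the interval begins. This leads to the \emph{entry inequalities}. For every $v\in T_B$ and $i\in I$, they are
\begin{align}
z_i(\Omega_{\ell(v)})+\sum_{q=i}^{n-1}g_{q,\ell(v)}(S_q)&\le\Bge{iv}&&\text{for all }S_i,\ldots,S_{n-1}\subseteq\Omega_{\ell(v)},\label{eq:L}\\
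z_1(\Omega_{r(v)})+\sum_{q=1}^{i-1}g_{q,r(v)}(S_q)&\le\Blt{iv}&&\text{for all }S_1,\ldots,S_{i-1}\subseteq\Omega_{r(v)}.\label{eq:R}
\end{align}
The first family says that an observation $j\ge i$ can reach $\ell(v)$ only if $\theta_v\ge i$. The second says that an observation $j\le i$ can reach $r(v)$ only if $\theta_v<i$. The coefficient of each $z_{jc}$ is a difference of two zero--one indicators, and each $b_{qw}$ occurs at most once. All coefficients therefore lie in $\{0,\pm1\}$.

\begin{theorem}[Convex Hull at Arbitrary Depth]
\label{thm:hull}
For one feature with distinct values, any binary tree $T$, and any number of classes,
\[
H=\{(b,z):\eqref{eq:partition},\ \eqref{eq:L},\ \eqref{eq:R}\}.
\]
Moreover, if $(b,z)\in H$ and $M(b,z)$ is integral for a positive integer $M$, then $M(b,z)$ is a sum of $M$ tree vectors.
\end{theorem}

At depth one, given \eqref{eq:partition}, the entry inequalities say that $z_i(\Omega_{\ell(\rho)})=\Bge{i\rho}$, that each left-leaf variable is nonincreasing in $i$, and that each right-leaf variable is nondecreasing in $i$ (see Lemma~\ref{lem:root}). These are the conditions that \citet{hu2026} derive from \eqref{eq:mssf}, so their theorem corresponds to the case $D=1$.

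\subsection{Separation and Number of Facets}

The sets $S_q$ are chosen independently of each other. The strongest inequalities at a given point are thus determined by
\[
G_{qu}=\max_{S\subseteq\Omega_u}g_{qu}(S).
\]
Since $W_u(\emptyset)=W_u(\Omega_u)=\emptyset$, we have $G_{qu}\ge\max\{0,\Delta_q(\Omega_u)\}$.

\begin{lemma}[Separation Recursion]
\label{lem:rec}
Let $b\ge0$ and $0\le q\le n$. At a leaf $t$, $G_{qt}=\sum_k\max\{0,z_{q+1,k,t}-z_{qkt}\}$. At a branch node $v$ with children $\ell$ and $r$,
\begin{equation}
G_{qv}=\max\bigl\{G_{q\ell},\ \ \Delta_q(\Omega_\ell)+G_{qr},\ \ G_{q\ell}+G_{qr}-b_{qv}\bigr\}.
\label{eq:rec}
\end{equation}
\end{lemma}

One bottom-up pass for each $q$ computes all values $\Delta_q(\Omega_u)$ and $G_{qu}$. Partial sums over $q$ then test \eqref{eq:L}--\eqref{eq:R}, and backtracking recovers the sets of a violated inequality. Separation over $H$ therefore takes $O(nK|T_L|)$ arithmetic operations, which is linear in the number of variables. Since \eqref{eq:rec} is monotone in $G_{q\ell}$ and $G_{qr}$, one can also replace each maximum by a variable bounded below by its arguments. This gives an exact extended formulation with $O(nK|T_L|)$ variables and constraints.

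In the original variables, an exponential family is necessary from depth three on.

\begin{proposition}[Number of Facets]
\label{prop:facets}
Fix $K\ge2$ and $D$. If $D\le2$, then $H$ has $O(n)$ facets. If $D\ge3$, then $H$ has $2^{\Theta(n)}$ facets, and at least $2^{\lfloor(n-1)/2\rfloor}$ for every $n\ge3$.
\end{proposition}

\subsection{Repeated Values and Ordered Subsets}
\label{subsec:chains}

Now allow any number of features. Let $C=\{i_1,\ldots,i_m\}\subseteq I$ satisfy $x_{i_1}\le\cdots\le x_{i_m}$ componentwise. Each alternative $q$ sends the first $\pi(q)\in\{0,\ldots,m\}$ members of $C$ to the left and the others to the right. Put $\bar b_{hv}=\sum_{q:\pi(q)=h}b_{qv}$, and let $z_C$ collect the assignment variables of $i_1,\ldots,i_m$ in this order.

\begin{corollary}[Projection onto an Ordered Subset]
\label{cor:chain}
The projection of $H$ onto $(b,z_C)$ consists of the points with $b\ge0$ for which $(\bar b,z_C)$ satisfies \eqref{eq:partition}, \eqref{eq:L}, and \eqref{eq:R} with $m$ in place of $n$. For $F=1$, the choice $C=I$ gives a $\{0,\pm1\}$ description of $H$ for every dataset.
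\end{corollary}

\section{Convex Hulls for Several Features}
\label{sec:multi}

\subsection{Two Features and Two Classes at Depth One}

Let $(D,F,K)=(1,2,2)$. Denote the leaves by $\ell$ and $r$, and omit the index of the root. Put $E_{q\ell}=L_q$ and $E_{qr}=I\setminus L_q$. Writing $w(E)=\sum_{i\in E}w_i$, define
\[
\mathcal A_t=\bigl\{w\in\{0,\pm1\}^I:\ w(E_{qt})\in\{0,\pm1\}\text{ for all }q\in\Q\bigr\},\qquad t\in\{\ell,r\}.
\]

\begin{theorem}[Convex Hull for Two Features]
\label{thm:two}
If $(D,F,K)=(1,2,2)$, then $H$ is described by $b\ge0$, $\sum_qb_q=1$, and, for $t\in\{\ell,r\}$,
\begin{align}
z_{i1t}+z_{i2t}&=\sum_{q:\,i\in E_{qt}}b_q,&&i\in I,\label{eq:tworoute}\\
\sum_{i\in I}w_iz_{i1t}&\le\sum_{q:\,w(E_{qt})=1}b_q,&&w\in\mathcal A_t.\label{eq:twoineq}
\end{align}
\end{theorem}

\subsection{Universality in All Remaining Cases}

Adding one feature, one class, or one level to the preceding case allows arbitrary coefficients. In the next statement, a \emph{description} is a finite system of linear inequalities in $y=(b,z)$ whose solution set is $H$. An equation counts as two inequalities.

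\begin{theorem}[Universality]
\label{thm:universal}
Let $D\ge1$, $F\ge2$, $K\ge2$, and $(D,F,K)\ne(1,2,2)$. For every nonzero $\gamma\in\mathbb Z^\nu$, there are a dataset with $F$ features and $O\bigl(\sum_h\log(2+|\gamma_h|)\bigr)$ observations, distinct observations $i_1,\ldots,i_\nu$, distinct cells $c_1,c_2$, and a point $\bar y\in H$ with the following property. Let $d_h$ have entry $1$ at $z_{i_hc_1}$, entry $-1$ at $z_{i_hc_2}$, and zeros elsewhere. Then, for all $\lambda\in\mathbb R^\nu$ sufficiently close to zero,
\begin{equation}
\bar y+\sum_{h=1}^\nu\lambda_hd_h\in H\quad\Longleftrightarrow\quad\gamma^\top\lambda\le0.
\label{eq:local}
\end{equation}
Consequently, every description of $H$ contains an inequality $\mu^\top y\le\mu_0$ for which $(\mu^\top d_1,\ldots,\mu^\top d_\nu)$ is a positive multiple of $\gamma$.
\end{theorem}

The construction never selects the largest observed value of a feature as a threshold, so it also applies when such thresholds are forbidden. The theorem concerns the form of the inequalities and is not a hardness result. At fixed depth there are only polynomially many trees.

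\begin{corollary}[Coefficient Dichotomy]
\label{cor:dichotomy}
Fix $D,F\ge1$ and $K\ge2$. If $F=1$ or $(D,F,K)=(1,2,2)$, then $H$ has a description with coefficients in $\{0,\pm1\}$ for every dataset. Otherwise, for every integer $s\ge1$, there is a dataset with $O(s)$ observations for which every description with integer coefficients contains a coefficient of absolute value at least $2^{s-1}$.
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

The entry inequalities describe the convex hull of single-feature classification trees at every depth, in the variables of MSSF and with linear-time separation. With several features, a $\{0,\pm1\}$ description exists for all datasets only at depth one with two features and two classes, and every other case is universal. Corollary~\ref{cor:chain} nevertheless supplies valid inequalities for arbitrary data. We have not tested them computationally, and their value as cutting planes remains to be determined. It would also be useful to characterize exactly which entry inequalities define facets.

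\begin{thebibliography}{99}
\small
\bibitem[Aghaei et~al.(2025)]{aghaei2025}
S.~Aghaei, A.~G\'omez, and P.~Vayanos. Strong optimal classification trees. \emph{Operations Research}, 2025. doi:10.1287/opre.2021.0034.

\bibitem[Bertsimas and Dunn(2017)]{bertsimas2017}
D.~Bertsimas and J.~Dunn. Optimal classification trees. \emph{Machine Learning}, 106:1039--1082, 2017.

\bibitem[Biggs and Perakis(2023)]{biggs2023}
M.~Biggs and G.~Perakis. Tight mixed-integer optimization formulations for prescriptive trees. arXiv:2302.14744, 2023.

\bibitem[De~Loera and Onn(2006)]{deloera2006}
J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization}, 17:806--821, 2006.

\bibitem[Gr\"oflin and Liebling(1981)]{groflin1981}
H.~Gr\"oflin and T.~M. Liebling. Connected and alternating vectors: Polyhedra and algorithms. \emph{Mathematical Programming}, 20:233--244, 1981.

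\bibitem[Hu et~al.(2026)]{hu2026}
T.~Hu, C.~Chen, and T.~T. Allen. Recursive pricing and incumbent subtree column generation for solving optimal classification trees. arXiv:2611.11578, 2026.

\bibitem[Itai(1978)]{itai1978}
A.~Itai. Two-commodity flow. \emph{Journal of the ACM}, 25:596--611, 1978.

\bibitem[Martin et~al.(1990)]{martin1990}
R.~K. Martin, R.~L. Rardin, and B.~A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Operations Research}, 38:127--138, 1990.

\bibitem[Michini and Zhou(2024)]{michini2024}
C.~Michini and Z.~Zhou. A polyhedral study of multivariate decision trees. \emph{INFORMS Journal on Optimization}, 2024. doi:10.1287/ijoo.2023.0017.

\bibitem[Narula et~al.(2026)]{narula2026}
A.~Narula, S.~S. Dey, and Y.~Xie. Change-point detection via piecewise linear fitting using MIP. arXiv:2602.11947, 2026.

\bibitem[Organ et~al.(2023)]{organ2023}
Z.~B. Organ, E.~Kay\i\c{s}, and T.~Khaniyev. Rolling lookahead learning for optimal classification trees. Preprint, 2023.

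\bibitem[Schrijver(1986)]{schrijver1986}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[Tu and Fan(2026)]{tu2026}
J.~Tu and W.~Fan. An exact junction-tree extended formulation for optimal classification trees. arXiv:2609.24741, 2026. Also circulated as ``A perfect formulation for learning optimal classification trees.''
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:polytope} Results}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Set $b_{0v}=b_{nv}=1/2$ at every branch node, and choose four distinct leaves $t_1,\ldots,t_4$. Give each odd observation weight $1/2$ on each of $(1,t_1)$ and $(1,t_2)$. Give each even observation weight $1/2$ on each of $(2,t_3)$ and $(2,t_4)$. Then \eqref{eq:partition} holds. In every inequality \eqref{eq:mssf}, the branching term is $1/2$ and the assignment term is at most $1/2$.

A tree whose thresholds all lie in $\{0,n\}$ puts all observations in one cell. Since observations $1$ and $2$ have different assignments, the point is outside $H$. It has no misclassification for alternating labels. A tree divides $I$ into at most $2^D$ intervals with constant predictions, and an interval of length $m$ contains at least $(m-1)/2$ errors.
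\end{proof}

\section{Proofs of Section~\ref{sec:single} Results}

This section first establishes validity and the separation recursion. It then decomposes a feasible point into trees by constructing the assignments first and the thresholds afterward. Let $P$ denote the polytope defined by \eqref{eq:partition}, \eqref{eq:L}, and \eqref{eq:R}. When a branch node $v$ is fixed, we abbreviate $\ell(v)$ and $r(v)$ to $\ell$ and $r$.

\subsection{Validity and the Separation Recursion}

\begin{lemma}[Validity of the Entry Inequalities]
\label{lem:valid}
$H\subseteq P$.
\end{lemma}
\begin{proof}
Fix a tree vector and a node $u$, and put $\chi_j=z_j(\Omega_u)$. The set $\{j:\chi_j=1\}$ is an intersection of prefixes and suffixes of $I$, so it is an interval. We claim that
\[
g_{qu}(S)\le\max\{0,\chi_{q+1}-\chi_q\},\qquad 1\le q\le n-1,\quad S\subseteq\Omega_u.
\]
The left side is an integer and is at most one. Suppose it equals one. Then observation $q+1$ ends in $S$, observation $q$ does not, and no $w\in W_u(S)$ has $\theta_w=q$. If $q$ also reached $u$, the two observations would end at different leaves below $u$, because a leaf has only one class. The lowest common ancestor $w$ of these leaves would send $q$ left and $q+1$ right. Then $\theta_w=q$ and $w\in W_u(S)$, a contradiction. So $\chi_q=0$ and $\chi_{q+1}=1$, which proves the claim.

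Because the ones of $\chi$ are consecutive, it follows for $1\le a\le a'\le n$ that
\[
\chi_a+\sum_{q=a}^{a'-1}g_{qu}(S_q)\le\max_{a\le j\le a'}\chi_j.
\]
For $u=\ell(v)$ and $[a,a']=[i,n]$, the right side can be one only if $\theta_v\ge i$. For $u=r(v)$ and $[a,a']=[1,i]$, it can be one only if $\theta_v<i$. This proves \eqref{eq:L} and \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
At a leaf, $W_t(S)=\emptyset$, and the formula is immediate. At a branch node, write $S=S'\cup S''$ with $S'\subseteq\Omega_\ell$ and $S''\subseteq\Omega_r$. Then
\[
g_{qv}(S)=g_{q\ell}(S')+g_{qr}(S'')-b_{qv}\,\mathbf 1\{S'\ne\Omega_\ell\text{ and }S''\ne\emptyset\}.
\]
This is at most the first term of \eqref{eq:rec} if $S''=\emptyset$, at most the second if $S'=\Omega_\ell$, and at most the third otherwise. Conversely, take $S''=\emptyset$ with $S'$ optimal, then $S'=\Omega_\ell$ with $S''$ optimal, and then both sets optimal. Since $b_{qv}\ge0$, these choices show that $G_{qv}$ is at least each of the three terms.
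\end{proof}

Taking every $S_q=\emptyset$ in \eqref{eq:L} and every $S_q=\Omega_r$ in \eqref{eq:R} gives
\begin{equation}
z_i(\Omega_{\ell(v)})\le\Bge{iv},\qquad z_i(\Omega_{r(v)})\le\Blt{iv}\qquad(v\in T_B,\ i\in I).
\label{eq:basic}
\end{equation}

\begin{lemma}[Equalities at the Root]
\label{lem:root}
Let $(b,z)\in P$. Then \eqref{eq:basic} holds with equality for $v=\rho$. For $1\le q\le n-1$, we have $G_{q,\ell(\rho)}=0$, $G_{q,r(\rho)}=\Delta_q(\Omega_{r(\rho)})=b_{q\rho}$, and $G_{q\rho}=0$.
\end{lemma}
\begin{proof}
For $v=\rho$, the two left sides of \eqref{eq:basic} sum to one, and so do the two right sides. Both inequalities are therefore tight, which gives $\Delta_q(\Omega_r)=b_{q\rho}=-\Delta_q(\Omega_\ell)$ for $1\le q\le n-1$.

Inequality \eqref{eq:L} with $i=1$ now yields $\sum_{q=1}^{n-1}G_{q\ell}\le0$, so every $G_{q\ell}$ is zero. Inequality \eqref{eq:R} with $i=n$ yields $\sum_{q=1}^{n-1}G_{qr}\le\sum_{q=1}^{n-1}b_{q\rho}$. Since $G_{qr}\ge\Delta_q(\Omega_r)=b_{q\rho}$, equality holds term by term. All three terms of \eqref{eq:rec} then vanish at the root.
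\end{proof}

\subsection{Decomposition into Trees}

Fix $(b,z)\in P$ such that $M(b,z)$ is integral. We use $M$ \emph{tokens}, each of weight $1/M$, and turn each token into one tree. The construction is a form of integer flow decomposition.

Arrange the leaves on a line from left to right. The \emph{gate} of a branch node $v$ lies between the last leaf below $\ell(v)$ and the first leaf below $r(v)$. All tokens start to the left of the line and move in steps $q=0,\ldots,n$. In one step, a token stays in its cell, moves to a cell of a leaf strictly to its right, or leaves the line at the right end. A token \emph{bypasses} a node $u$ in a step if it starts the step to the left of all leaves below $u$ and ends it to the right of all of them.

For each $q$, define the following quantities from the root downward:
\[
p^-_{q\rho}=\mathbf 1\{q=0\},\qquad p^+_{qu}=p^-_{qu}-\Delta_q(\Omega_u),\qquad p^-_{q,\ell(v)}=p^-_{qv},\qquad p^-_{q,r(v)}=p^+_{q,\ell(v)}=:p_{qv}.
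\]
Also put
\[
e_{qu}=p^-_{qu}-G_{qu}.
\]
All of these are integer multiples of $1/M$. In step $q$, weight $p^-_{qu}$ will arrive at the subtree of $u$ from the left, weight $p^+_{qu}$ will leave it to the right, and weight $e_{qu}$ will bypass it. Since $b,z\ge0$, the boundary values of $G$ are
\begin{equation}
G_{0u}=z_1(\Omega_u),\qquad G_{nu}=0.
\label{eq:boundary}
\end{equation}

\begin{lemma}[Bypass Weights]
\label{lem:bypass}
For all $q$ and $u$, we have $0\le e_{qu}\le\min\{p^-_{qu},p^+_{qu}\}$. At every branch node $v$,
\begin{gather}
e_{q\ell}+e_{qr}-p_{qv}\le e_{qv}\le\min\{e_{q\ell},e_{qr}\},\label{eq:overlap}\\
p_{qv}-e_{q\ell}-e_{qr}+e_{qv}\le b_{qv}.\label{eq:forced}
\end{gather}
\end{lemma}
\begin{proof}
The upper bound on $e_{qu}$ restates $G_{qu}\ge\max\{0,\Delta_q(\Omega_u)\}$. Subtracting \eqref{eq:rec} from $p^-_{qv}$ gives
\[
e_{qv}=\min\{e_{q\ell},\ e_{qr},\ e_{q\ell}+e_{qr}-p_{qv}+b_{qv}\}.
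\]
This implies \eqref{eq:forced} and the upper bound in \eqref{eq:overlap}. Because $e_{q\ell}\le p_{qv}$, $e_{qr}\le p_{qv}$, and $b_{qv}\ge0$, each of the three terms is at least $e_{q\ell}+e_{qr}-p_{qv}$. Finally, $e_{q\rho}=0$ for every $q$ by Lemma~\ref{lem:root} and \eqref{eq:boundary}. By \eqref{eq:overlap}, the value $e_{qu}$ does not decrease from a parent to a child, so it is nonnegative everywhere.
\end{proof}

\begin{lemma}[Token Movement]
\label{lem:move}
The tokens can be moved so that, for every $q=0,\ldots,n$, each cell $c$ holds weight $z_{q+1,c}$ after step $q$, weight $p_{qv}$ crosses the gate of each branch node $v$ in step $q$, and weight $e_{qu}$ bypasses each node $u$ in step $q$.
\end{lemma}
\begin{proof}
Fix $q$, and suppose that each cell $c$ holds weight $z_{qc}$. We prove the following statement by induction on the subtree of $u$.

\begin{quote}
Suppose that a set $A$ of tokens of weight $p^-_{qu}$ arrives from the left, and let $A'\subseteq A$ have weight $e_{qu}$. Then the tokens of $A$ and those in $\Omega_u$ can be moved so that the lemma holds within the subtree, weight $p^+_{qu}$ leaves to the right, and the tokens bypassing $u$ are exactly those of $A'$.
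\end{quote}
It suffices to achieve this for some $A'$ of the stated weight, because the roles of the tokens of $A$ can then be permuted.

Let $u$ be a leaf. Each cell whose weight must increase receives the missing weight from $A$. By Lemma~\ref{lem:rec}, this uses total weight $G_{qu}$, which is available because $e_{qu}\ge0$. The rest of $A$ has weight $e_{qu}$ and bypasses $u$. Each cell whose weight must decrease sends its excess to the right. By conservation, the outgoing weight is $p^+_{qu}$.

Let $u=v$ be a branch node. Apply the statement to $\ell$ with the set $A$ and any subset of weight $e_{q\ell}$. The outgoing set $E$ crosses the gate of $v$ and has weight $p_{qv}$. It contains the set $E_\ell$ of tokens that bypass $\ell$. Form $E_r\subseteq E$ by taking weight $e_{qv}$ from $E_\ell$ and weight $e_{qr}-e_{qv}$ from $E\setminus E_\ell$. This is possible by \eqref{eq:overlap} and $e_{qv}\ge0$. Apply the statement to $r$ with the sets $E$ and $E_r$. The tokens bypassing $v$ are those of $E_\ell\cap E_r$, which has weight $e_{qv}$. This completes the induction.

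Now apply the statement at the root for $q=0,\ldots,n$ in turn. The set $A$ contains all tokens for $q=0$ and is empty afterward.
\end{proof}

Because $z_i(\Omega)=1$, every token occupies a cell just before step $i$, for each $i\in I$. We call it the token's \emph{$i$th cell}. All cells are empty after step $n$, so every token crosses every gate exactly once.

\begin{lemma}[Threshold Assignment]
\label{lem:hall}
For each branch node $v$, every token can be given a threshold $\theta_v$ so that the tokens with $\theta_v=q$ have weight $b_{qv}$ and the following holds for every token. If its $i$th cell lies in $\Omega_\ell$, then $i\le\theta_v$. If its $i$th cell lies in $\Omega_r$, then $i>\theta_v$.
\end{lemma}
\begin{proof}
Let $\tau$ be the step in which a token crosses the gate of $v$. Its $i$th cell is to the left of the gate exactly when $i\le\tau$. Give the token an interval $J\subseteq\{0,\ldots,n\}$ as follows. The lower end is $0$ if the token bypasses $\ell$, and $\tau$ otherwise. The upper end is $n$ if the token bypasses $r$, and $\tau$ otherwise. A bypass of either child can occur only in step $\tau$, and a token that bypasses a child never occupies a cell below it. Hence every threshold in $J$ has the required property.

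Create $Mb_{qv}$ slots of value $q$ for each $q$, which gives $M$ slots in total. We seek a perfect matching that gives each token a slot with value in its interval. A union of intervals splits into maximal intervals, each original interval lying in one of them. By Hall's marriage theorem, it therefore suffices to show that, for every interval $[a,a']$, the tokens with $J\subseteq[a,a']$ have weight at most $\sum_{q=a}^{a'}b_{qv}$. This is trivial for $[0,n]$, and three cases remain.

\emph{Case 1: $1\le a\le a'\le n-1$.} The tokens in question have $\tau\in[a,a']$ and bypass neither child. By inclusion--exclusion, their weight is
\[
\sum_{q=a}^{a'}(p_{qv}-e_{q\ell}-e_{qr}+e_{qv}),
\]
and \eqref{eq:forced} gives the bound.

\emph{Case 2: $a\ge1$ and $a'=n$.} The tokens have $\tau\ge a$ and do not bypass $\ell$. By \eqref{eq:boundary} and \eqref{eq:L}, their weight is
\[
\sum_{q=a}^n(p_{qv}-e_{q\ell})=\sum_{q=a}^n\bigl(G_{q\ell}-\Delta_q(\Omega_\ell)\bigr)=z_a(\Omega_\ell)+\sum_{q=a}^{n-1}G_{q\ell}\le\Bge{av}.
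\]

\emph{Case 3: $a=0$ and $a'\le n-1$.} The tokens have $\tau\le a'$ and do not bypass $r$. By \eqref{eq:boundary} and \eqref{eq:R}, their weight is
\[
\sum_{q=0}^{a'}(p_{qv}-e_{qr})=z_1(\Omega_r)+\sum_{q=1}^{a'}G_{qr}\le\Blt{a'+1,v}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Let $(b,z)\in P$ with $M(b,z)$ integral. Move the tokens by Lemma~\ref{lem:move}, and apply Lemma~\ref{lem:hall} separately at each branch node. A token occupies at most one cell of each leaf. Label the leaf with the class of that cell, or arbitrarily if there is none. Together with the token's thresholds, this defines a classification tree.

At every ancestor of the leaf of the token's $i$th cell, the threshold sends observation $i$ toward that leaf. So the tree puts observation $i$ in exactly that cell. By the two lemmas, the $M$ tree vectors sum to $M(b,z)$.

Every rational point of $P$ thus lies in $H$. Since $P$ is a rational polytope, $P\subseteq H$, and Lemma~\ref{lem:valid} gives equality.
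\end{proof}

\subsection{Facet Counts and Ordered Subsets}

\begin{proof}[Proof of Proposition~\ref{prop:facets}]
\emph{Depth at most two.} Consider the system consisting of \eqref{eq:partition}, \eqref{eq:basic}, and $g_{q\rho}(S)\le0$ for all $1\le q\le n-1$ and $S\subseteq\Omega$. It has $O(n)$ constraints and is valid by Lemma~\ref{lem:root}. We show that it implies \eqref{eq:L} and \eqref{eq:R}. Every branch node $v$ is reached from the root by left turns only or by right turns only. Below, $1\le q\le n-1$.

In the first case, \eqref{eq:rec} and $G_{q\rho}=0$ give $G_{qv}=G_{q\ell}=0$, and then $G_{qr}\le b_{qv}$. So \eqref{eq:L} reduces to \eqref{eq:basic}, and \eqref{eq:R} follows from $z_1(\Omega_r)\le b_{0v}$.

In the second case, put $G'_{qu}=G_{qu}-\Delta_q(\Omega_u)\ge0$. The recursion gives $G'_{qv}\ge G'_{qr}$ and $G'_{qv}\ge G'_{q\ell}+G'_{qr}-b_{qv}$ at every branch node. As $G'_{q\rho}=0$, we obtain $G'_{qr}=0$ and $G'_{q\ell}\le b_{qv}$. The largest left side of \eqref{eq:R} is then $z_i(\Omega_r)\le\Blt{iv}$. The largest left side of \eqref{eq:L} is $z_n(\Omega_\ell)+\sum_{q=i}^{n-1}G'_{q\ell}\le\Bge{iv}$.

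\emph{Depth at least three.} Theorem~\ref{thm:hull} gives the upper bound $2^{O(n)}$. For the lower bound, let $v_2=\ell(\rho)$ and $v_3=r(v_2)$, and let $t$ be the rightmost leaf below $\ell(v_3)$. Let $y(a,a',k,h)$ be the vector of the tree with $\theta_\rho=a'$, $\theta_{v_2}=a$, $\theta_{v_3}=h$, and all other thresholds zero, in which $t$ has class $k$ and all other leaves have class $1$. We use only $a\le a'$, and we take $h=n$ whenever $a<a'$. The observations $i\le a$ then end in one fixed cell, those with $i>a'$ end in another, and the rest end in $(k,t)$.

Let $\bar y$ be the average of the following $n+1$ vectors: $y(0,n,1,n)$, $y(0,n,2,n)$, and $y(q,q,1,h_q)$ for $1\le q\le n-1$, where two of the $h_q$ equal $n$ and the others equal $0$. The average does not depend on which two are chosen. For even $j$ with $2\le j\le n-1$, let $d_j$ have entry $1/(n+1)$ at $z_{j1t}$, the opposite entry at $z_{j2t}$, and zeros elsewhere. Choose $h_{j-1}=h_j=n$, and replace
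\begin{align*}
&y(0,n,2,n),\quad y(j-1,j-1,1,n),\quad y(j,j,1,n)\\
\text{by}\qquad&y(0,j-1,2,n),\quad y(j-1,j,1,n),\quad y(j,n,2,n).
\end{align*}
The new average is $\bar y+d_j$. Exchanging the two classes at $t$ shows that $\bar y-d_j\in H$ as well.

Conversely, suppose $\bar y+\sum_j\lambda_jd_j\in H$. The nodes below $v_3$ have no weight on positive thresholds. So \eqref{eq:L} for $v=v_3$ and $i=1$, multiplied by $n+1$, gives $2+2\sum_j|\lambda_j|\le4$. This affine section of $H$ is therefore the cross-polytope $\sum_j|\lambda_j|\le1$, which has $2^{\lfloor(n-1)/2\rfloor}$ facets. A section of a polytope has no more facets than the polytope itself.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
On $C$, a tree acts as a single-feature tree with thresholds $\pi(\theta_v)$, so the conditions are necessary. Conversely, Theorem~\ref{thm:hull} writes $(\bar b,z_C)$ as the expected vector of a random single-feature tree. Threshold $h$ occurs at $v$ only if $\bar b_{hv}>0$. Replace it by a random alternative $q\in\pi^{-1}(h)$, chosen with probability $b_{qv}/\bar b_{hv}$. The routing of $C$ is unchanged, and the expected branching vector becomes $b$. Each $b_{qv}$ occurs in exactly one $\bar b_{hv}$, so the coefficients remain in $\{0,\pm1\}$.
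\end{proof}

\section{Proofs of Section~\ref{sec:multi} Results}

This section proves the two-feature description by total unimodularity. It then reduces universality to a linear system at the root and simulates subtraction within that system.

\subsection{Two Features and Two Classes}

We use two standard facts \citep[Chapter~19]{schrijver1986}. A zero--one matrix with consecutive ones in each row is totally unimodular. If $A$ is totally unimodular, then integer lower and upper bounds on $w$ and on $A^\top w$ define a polytope with integral vertices.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Tree vectors satisfy \eqref{eq:tworoute}. For a tree with alternative $q$, the left side of \eqref{eq:twoineq} is $0$ or $w(E_{qt})$, and the right side is $\max\{0,w(E_{qt})\}$. The system is therefore valid.

Let $(b,z)$ satisfy the system, and fix a leaf $t$. The sets $E_{qt}$ form two chains under inclusion, one for each feature, with $q=0$ added to the first. List the first chain in increasing order, followed by the second in decreasing order. Each observation then belongs to a consecutive block of sets. Hence the observation--set incidence matrix $A$ is totally unimodular.

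We claim that $(z_{i1t})_{i\in I}=A\alpha$ for some $\alpha$ with $0\le\alpha\le b$. If not, the separation theorem gives a real vector $\hat w$ at which
\[
\varphi(w)=\sum_qb_q\max\{0,w(E_{qt})\}-\sum_iw_iz_{i1t}
\]
is negative. Scale $\hat w$ so that all entries of $\hat w$ and $A^\top\hat w$ lie in $[-1,1]$. Restrict each entry of $w$ and of $A^\top w$ to $[0,1]$ if it is nonnegative at $\hat w$, and to $[-1,0]$ otherwise. The resulting polytope contains $\hat w$ and has integral vertices, and $\varphi$ is linear on it. So $\varphi$ is negative at a vertex. That vertex belongs to $\mathcal A_t$, which contradicts \eqref{eq:twoineq}.

Put $\alpha_{q1t}=\alpha_q$ and $\alpha_{q2t}=b_q-\alpha_q$. By \eqref{eq:tworoute}, $z_{ikt}=\sum_{q:\,i\in E_{qt}}\alpha_{qkt}$ for both classes. For each $q$ with $b_q>0$, give weight $\alpha_{qk\ell}\alpha_{qk'r}/b_q$ to the tree with alternative $q$, left class $k$, and right class $k'$. These weights sum to one, and the weighted average of the tree vectors is $(b,z)$.
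\end{proof}

\subsection{Reduction to the Root}

We use $f\le F$ of the features and keep the others constant. Fix distinct cells $c_1,\ldots,c_\kappa\in\Omega_{\ell(\rho)}$, with $\kappa\ge2$. Our datasets consist of \emph{ordinary} observations and one extra observation, as follows.
\begin{itemize}
\item On ordinary observations, feature $j\le f$ takes all values $0,\ldots,m_j$ and possibly a value $\omega>\max_jm_j+1$.
\item One ordinary observation is $(0,\ldots,0)$. The observations $i_1,\ldots,i_\nu$ are other ordinary observations.
\item The extra observation is $(\omega+1,\ldots,\omega+1)$.
\end{itemize}
Let $\bar q$ be the split on feature $1$ that sends exactly the ordinary observations to the left. Let $\Q^\circ=\{(j,a):j\le f,\ 0\le a\le m_j\}$. For $q\in\Q^\circ$, the set $L_q$ contains the zero observation and consists of ordinary observations.

For $q\in\Q^\circ$ and $s\le\kappa$, let $y^{q,s}$ be the vector of the following tree. The root selects $q$. On the path from $\ell(\rho)$ to the leaf of $c_s$, a node selects $\bar q$ if the path turns left and $0$ if it turns right. All other branch nodes select $0$. The leaf of $c_s$ has the class of $c_s$, and all other leaves have class $1$. This tree puts $L_q$ in $c_s$ and all other observations in one fixed cell of the rightmost leaf.

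We write $\alpha[s]$ for coordinate $s$ of a vector $\alpha\in\mathbb R^\kappa$, and put $\delta=(1,-1,0,\ldots,0)\in\mathbb R^\kappa$. Given nonnegative vectors $\alpha_q\in\mathbb R^\kappa$ for $q\in\Q^\circ$, whose entries have total sum $M>0$, define
\[
\bar y=\frac1M\sum_{q\in\Q^\circ}\sum_{s=1}^\kappa\alpha_q[s]\,y^{q,s}\in H.
\]

\begin{lemma}[Root System]
\label{lem:system}
The point $\bar y+M^{-1}\sum_h\lambda_hd_h$ lies in $H$ if and only if there are vectors $\phi_j(a)\in\mathbb R^\kappa$ for $(j,a)\in\Q^\circ$, each with coordinate sum zero, such that
\begin{align}
\sum_{j\le f}\phi_j(x_{ij})&=\begin{cases}\lambda_h\delta,&i=i_h,\\0,&i\text{ is any other ordinary observation},\end{cases}\label{eq:obs}\\
\alpha_{(j,a)}+\phi_j(a)-\phi_j(a+1)&\ge0,\qquad(j,a)\in\Q^\circ,\label{eq:pos}
\end{align}
where $\phi_j(m_j+1)=\phi_j(\omega)=0$.
\end{lemma}
\begin{proof}
Suppose the point is a convex combination of tree vectors. Its branching part is that of $\bar y$. So each tree of positive weight selects some $q\in\Q^\circ$ at the root and selects $0$ or $\bar q$ elsewhere. Such a tree puts all of the nonempty set $L_q$ in a single cell of $\Omega_{\ell(\rho)}$. This cell is one of $c_1,\ldots,c_\kappa$, because the point has zero weight on the other cells of $\Omega_{\ell(\rho)}$. Let $\alpha'_q[s]/M$ be the total weight of the trees with root alternative $q$ and cell $c_s$, and put
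\[
\phi_j(a)=\sum_{a'=a}^{m_j}\bigl(\alpha'_{(j,a')}-\alpha_{(j,a')}\bigr).
\]
Comparing the coordinates $b_{q\rho}$ shows that these vectors have sum zero. Comparing the coordinates $z_{ic_s}$ gives \eqref{eq:obs}, and $\alpha'\ge0$ gives \eqref{eq:pos}.

Conversely, put $\varepsilon_{(j,a)}=\phi_j(a)-\phi_j(a+1)$. The numbers $(\alpha_q[s]+\varepsilon_q[s])/M$ are nonnegative and sum to one. It therefore suffices to check that
\[
\sum_{q,s}\varepsilon_q[s]\,y^{q,s}=\sum_h\lambda_hd_h.
\]
At the coordinates $z_{ic_s}$, this is \eqref{eq:obs} for ordinary observations and is trivial for the extra one. The root branching coordinates and all remaining assignment coordinates of $y^{q,s}$ depend only on $q$. They cancel because $\sum_s\varepsilon_q[s]=0$. The other branching coordinates depend only on $s$. They cancel because $\sum_q\varepsilon_q=\sum_j\phi_j(0)=0$, by \eqref{eq:obs} for the zero observation.
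\end{proof}

\subsection{Universality and the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose linear forms $\xi_0,\ldots,\xi_m$ in $\lambda$, with $m>\nu$, such that
\[
\xi_0=0,\qquad\xi_h=\lambda_h\ \ (1\le h\le\nu),\qquad\xi_h=\xi_{h'}-\xi_{h''}\ \ (\nu<h\le m),\qquad\xi_m=\gamma^\top\lambda,
\]
where $h',h''<h$ depend on $h$. An addition takes two subtractions, so binary expansion of the $\gamma_h$ gives $m=O\bigl(\sum_h\log(2+|\gamma_h|)\bigr)$. In each of two cases, we build $O(m)$ observations for which the system of Lemma~\ref{lem:system} is solvable, for small $\lambda$, exactly when $\xi_m\le0$. The factor $M^{-1}$ does not affect this sign condition, so \eqref{eq:local} follows.

\emph{Case 1: $F\ge3$.} Take $f=3$, $\kappa=2$, and $m_1=m_2=m_3=m$. The ordinary observations are
\begin{gather*}
(0,0,0),\qquad(0,\omega,\omega),\qquad x_{i_h}=(h,\omega,\omega)\ \ (1\le h\le\nu),\\
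(h,h,\omega),\ (h,\omega,h)\ \ (0\le h\le m),\qquad(h',h,h'')\ \ (\nu<h\le m).
\end{gather*}
Write $\phi_j(a)=\psi_j(a)\delta$. Equations \eqref{eq:obs} say that $\psi_2=\psi_3=-\psi_1$, that $\psi_1(0)=0$, that $\psi_1(h)=\lambda_h$ for $1\le h\le\nu$, and that $\psi_1(h)=\psi_1(h')-\psi_1(h'')$ for $h>\nu$. Their unique solution has $\psi_1(h)=\xi_h$.

Set $\alpha_{(1,m)}[2]=0$ and all other entries of $\alpha$ to one. The inequality \eqref{eq:pos} belonging to the zero entry is $-\xi_m\ge0$. All the others hold for small $\lambda$.

\emph{Case 2: $F=2$.} Here $K\ge3$ or $D\ge2$, so $|\Omega_{\ell(\rho)}|=2^{D-1}K\ge3$. Take $f=2$ and $\kappa=3$. Give the values $1,\ldots,m_2$ of the second feature the names
\[
X_1,\ldots,X_\nu,\quad Y_{\nu+1},Z_{\nu+1},X_{\nu+1},\quad\ldots,\quad Y_m,Z_m,X_m
\]
in this order, so that $X_m=m_2$. Put $X_0=\omega$. For a name $U$, write $\widehat U=\phi_2(U)$. Begin with the observations $(0,0)$, $(0,\omega)$, and $x_{i_h}=(\omega,X_h)$ for $1\le h\le\nu$. By \eqref{eq:obs}, they force $\phi_1(0)=\phi_2(0)=0$ and $\widehat X_h=\xi_h\delta$ for $0\le h\le\nu$.

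We can impose any equation $\widehat U[s]=\widehat V[s]$ as follows. Take the next three unused positive values $a,a+1,a+2$ of the first feature. Add the observations $(a,U)$, $(a+1,V)$, and $(a+2,U)$, and set $\alpha_{(1,a)}[s]=\alpha_{(1,a+1)}[s]=0$. Then \eqref{eq:obs} defines $\phi_1(a)=\phi_1(a+2)=-\widehat U$ and $\phi_1(a+1)=-\widehat V$. The inequalities \eqref{eq:pos} belonging to the two zero entries are $\widehat V[s]\ge\widehat U[s]$ and $\widehat U[s]\ge\widehat V[s]$.

For each $h>\nu$, impose the six equations
\begin{align*}
\widehat Y_h[1]&=\widehat X_0[1],&\widehat Z_h[2]&=\widehat X_{h'}[2],&\widehat X_h[1]&=\widehat Z_h[1],\\
\widehat Y_h[2]&=\widehat X_{h''}[2],&\widehat Z_h[3]&=\widehat Y_h[3],&\widehat X_h[3]&=\widehat X_0[3].
\end{align*}
This is the classical construction of addition from three families of parallel lines. Each vector has coordinate sum zero, so induction on $h$ gives the unique solution
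\[
\widehat Y_h=(0,-\xi_{h''},\xi_{h''}),\qquad\widehat Z_h=(\xi_h,-\xi_{h'},\xi_{h''}),\qquad\widehat X_h=(\xi_h,-\xi_h,0).
\]
Finally, set $\alpha_{(2,m_2)}[2]=0$ and all entries not yet specified to one. The inequality belonging to this last zero entry is $-\xi_m\ge0$. Those belonging to entries equal to one hold for small $\lambda$, because the solution is linear in $\lambda$.

It remains to prove the last assertion. In any description, consider the inequalities $\mu^\top y\le\mu_0$ that are tight at $\bar y$. They define the cone of all $\lambda$ with $\sum_h(\mu^\top d_h)\lambda_h\le0$ for each such $\mu$. By \eqref{eq:local}, this cone agrees with the half-space $\gamma^\top\lambda\le0$ near zero, and hence everywhere. Each vector $(\mu^\top d_h)_h$ is therefore a nonnegative multiple of $\gamma$, and at least one of them is nonzero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
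The first statement follows from Corollary~\ref{cor:chain} and Theorem~\ref{thm:two}. For the second, apply Theorem~\ref{thm:universal} with $\gamma=(1,2^s)$. If the resulting vector $\mu$ is integral, then $\mu^\top d_1$ is a positive integer, so $\mu^\top d_2\ge2^s$. This number is the difference of two coefficients of $\mu$, and one of them has absolute value at least $2^{s-1}$.
\end{proof}

\end{document}
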